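# SHARP RESIDUAL BOUNDS FOR THE IMPLICIT VISCOSITY ALGORITHM WITH LIPSCHITZIAN NONSPREADING MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Izuchukwu and Mewomo studied an implicit viscosity algorithm for equilibrium problems and a uniformly $L$-Lipschitzian nonspreading-type mapping, under a condition which forces $L\le 1$. We show that this restriction is necessary. For every $L>1$ we construct an $L$-Lipschitzian nonspreading retraction of the unit ball of an infinite-dimensional Hilbert space for which the implicit equation has no solution once the weight $\alpha_n$ is small. This happens for every contraction that does not already fix a solution. Approximate solutions do not help. With one equilibrium problem, resolvent parameters bounded away from zero and a constant anchor $u$, the least residual in our example is $(1+o(1))\alpha_n d(u,\Gamma)$, where $\Gamma$ is the solution set. This is the largest possible value. Without equilibrium problems, the worst case over uniformly $L$-Lipschitzian asymptotically nonspreading mappings in Hadamard spaces has exact order $\sqrt{1-1/L}\,\alpha_n d(u,\Gamma)$ as $\alpha_n\to0$.

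**Key Words and Phrases:** Equilibrium problems, nonspreading mappings, viscosity iterations, minimal displacement, Lipschitzian retractions, CAT(0) space.

**2020 Mathematics Subject Classification:** 47H09, 47H10, 47J25, 49J40.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of an Hadamard space $(X,d)$, let $T:C\to C$, and write $F(T)$ for its fixed point set. We call $T$

(i) *quasinonexpansive*, if $F(T)\ne\emptyset$ and $d(Tx,p)\le d(x,p)$ for all $x\in C$, $p\in F(T)$;

(ii) *nonspreading* (see [9, 10]), if
$$2d^2(Tx,Ty)\le d^2(Tx,y)+d^2(Ty,x)\quad\forall x,y\in C;$$

(iii) *asymptotically nonspreading* (see [17]), if every iterate $T^n$ is nonspreading;

(iv) *uniformly $L$-Lipschitzian*, if every $T^n$ is $L$-Lipschitzian;

(v) *asymptotically regular*, if $d(T^nx,T^{n+1}x)\to0$ for all $x\in C$.

A nonspreading mapping with a fixed point is quasinonexpansive. Phuengrattana [18] enlarged class (iii) to the *generalized asymptotically nonspreading* mappings by allowing weights that depend on $x$. Much of the interest of these classes comes from their members that are not nonexpansive.

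The equilibrium problem for $f:C\times C\to\mathbb R$ asks for $x\in C$ with $f(x,y)\ge0$ for all $y\in C$. Its solution set is denoted by $EP(f,C)$. Izuchukwu and Mewomo [8] combined $T$ with the resolvents of finitely many admissible bifunctions (see Subsection 2.2) in the implicit algorithm
$$x_n=\alpha_ng(S_nx_n)\oplus(1-\alpha_n)T^nS_nx_n,\qquad S_n=J^{f_N}_{\lambda_n}\circ\dots\circ J^{f_1}_{\lambda_n}.\tag{1.1}$$
Here and below, $\alpha_n\in(0,1)$ and $g:C\to C$ is a contraction with coefficient $\gamma\in[0,1)$. We quote their theorem for $\lambda_n$ in a compact subinterval of $(0,\infty)$.

**Theorem 1.1.** [8, Theorem 3.1] Let $T$ be uniformly $L$-Lipschitzian, asymptotically regular and generalized asymptotically nonspreading, and let $\Gamma:=F(T)\cap\bigcap_iEP(f_i,C)\neq\emptyset$. Assume that $\alpha_n\to0$, $\sum\alpha_n=\infty$ and
$$\alpha_n\gamma+(1-\alpha_n)L<1\quad\forall n\ge1.\tag{1.2}$$
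Then (1.1) defines a sequence that converges strongly to the point $w=P_\Gamma g(w)$.

Since $\alpha_n\to0$, condition (1.2) forces $L\le1$, so the theorem covers only nonexpansive mappings. The condition is used in [8] only to solve (1.1) by Banach's principle, and there are reasons to hope that it can be relaxed. The implicit method, which goes back to Browder [5] and Moudafi [16], also works for continuous pseudocontractions [15]. Lim and Xu [11] treated iterates whose Lipschitz constants are $1+o(\alpha_n)$. In Hilbert spaces, Maingé [14] proved convergence of a relaxed explicit viscosity method for demiclosed quasinonexpansive mappings, with no Lipschitz condition. Moreover, uniformly $L$-Lipschitzian self-mappings of bounded closed convex sets in Hilbert space have fixed points for all $L<\pi/2$ [13].

We determine how far (1.2) can be relaxed by studying the least residual of the $n$-th equation,
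$$m_n:=\inf_{x\in C}d\big(x,\ \alpha_ng(S_nx)\oplus(1-\alpha_n)T^nS_nx\big).\tag{1.3}$$
Substituting a point of $\Gamma$ gives
$$m_n\le\alpha_nd(g(p),p)\quad\forall p\in\Gamma.\tag{1.4}$$
Thus a residual $O(\alpha_n)$ does not distinguish $w$ from the other solutions, and the natural tolerance for an inexact version of (1.1) is $o(\alpha_n)$.

For each $L>1$ we construct one $L$-Lipschitzian nonspreading retraction of a Hilbert ball for which this tolerance cannot be met. It works for all weights $\alpha_n\to0$ and all contractions with $g(w)\neq w$. With one suitable bifunction, $\inf\lambda_n>0$ and constant $g$, the trivial bound (1.4) is asymptotically attained (Theorem 3.3). Without bifunctions we obtain a lower bound of order $\sqrt{1-1/L}\,\alpha_n$ (Theorem 3.2). An upper bound of the same order holds for uniformly $L$-Lipschitzian asymptotically nonspreading mappings in every Hadamard space (Theorem 3.4). In Section 4 we derive the relaxation of (1.2) that this upper bound permits. We also show that the threshold in (1.2) is exact for each single weight, and that (1.1) can fail on every noncompact bounded closed convex subset of a Hilbert space.

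The closest earlier examples known to us are the Lipschitzian mappings without approximate fixed points of Benyamini and Sternfeld [3] and Lin and Sternfeld [12], and we use them as building blocks. Our mappings must have fixed points and be nonspreading, so we insert small copies of those examples into a metric projection, at all small scales.

## 2. Preliminaries

### 2.1. Geometry of Hadamard spaces

We write $tx\oplus(1-t)y$ for the point of $[x,y]$ at distance $t\,d(x,y)$ from $y$, and
$$\langle\overrightarrow{xy},\overrightarrow{zv}\rangle=\tfrac12\big(d^2(x,v)+d^2(y,z)-d^2(x,z)-d^2(y,v)\big).$$

**Lemma 2.1.** [1, 4] For $x,y,z,v\in X$ and $t\in[0,1]$,

(i) $d^2(tx\oplus(1-t)y,z)\le td^2(x,z)+(1-t)d^2(y,z)-t(1-t)d^2(x,y)$;

(ii) $d(tx\oplus(1-t)y,\,tz\oplus(1-t)v)\le td(x,z)+(1-t)d(y,v)$;

(iii) $\langle\overrightarrow{xy},\overrightarrow{zv}\rangle\le d(x,y)d(z,v)$.

We also use the following standard facts (see [1, 9]). Bounded sequences have $\Delta$-convergent subsequences. A nonempty closed convex set $K$ contains the $\Delta$-limits of its sequences, and its metric projection $P_K$ is nonexpansive. The fixed point set of a quasinonexpansive mapping is closed and convex.

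In a Hilbert space, projections and proximal mappings $P$ satisfy (see [2])
$$\|Px-Py\|^2+\|(x-Px)-(y-Py)\|^2\le\|x-y\|^2.\tag{2.1}$$

**Lemma 2.2.** Let $\{a_n\},\{z_n\},\{c_n\}$ be bounded sequences in a Hilbert space with $\|c_n\|\le\gamma\|z_n\|$ and $\liminf\langle a_n,z_n\rangle\ge0$. Then
$$\|a_n+z_n-c_n\|\ge\sqrt{1-\gamma^2}\,\|a_n\|-o(1).$$

*Proof.* The left side is at least $(\|a_n\|^2+\|z_n\|^2)^{1/2}-\gamma\|z_n\|-o(1)$. Now use $\sqrt{1-\gamma^2}\,a+\gamma z\le\sqrt{a^2+z^2}$. ∎

### 2.2. Resolvents and nonspreading mappings

We call $f$ *admissible* if it satisfies the assumptions of [8, Theorem 2.16]: $f(x,x)=0$, $f(x,y)+f(y,x)\le0$, $f(x,\cdot)$ is convex and lower semicontinuous, and $f(\cdot,y)$ is upper semicontinuous along geodesics. The resolvent $J^f_\lambda x$ is the unique $z\in C$ such that
$$\lambda f(z,y)\ge\langle\overrightarrow{zx},\overrightarrow{zy}\rangle\quad\forall y\in C.$$
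It is nonexpansive, and its fixed point set is $EP(f,C)$. If $f(x,y)=\varphi(y)-\varphi(x)$ with $\varphi$ convex and continuous, then $f$ is admissible and $J_\lambda^f$ is the proximal mapping of $\lambda\varphi$ on $C$. The phrase *without bifunctions* means that all $f_i\equiv0$, so that $S_n=I$ and $\Gamma=F(T)$.

**Lemma 2.3.** ([18]; see [8, Lemma 2.11]) Let $T$ be asymptotically nonspreading. If a bounded sequence $\{z_n\}\subset C$ $\Delta$-converges to $z$ and $d(z_n,Tz_n)\to0$, then $z\in F(T)$.

A *retraction* is a mapping $T:C\to C$ with $T^2=T$.

**Lemma 2.4.** An $L$-Lipschitzian quasinonexpansive retraction is uniformly $L$-Lipschitzian, asymptotically regular and asymptotically nonspreading.

*Proof.* Since $Tx,Ty\in F(T)$, we have $d(Tx,Ty)\le d(x,Ty)$ and $d(Tx,Ty)\le d(Tx,y)$. So $T$ is nonspreading, and the rest follows from $T^n=T$. ∎

Such a retraction therefore has every property required of $T$ in Theorem 1.1, apart from (1.2).

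### 2.3. Mappings without approximate fixed points

**Theorem 2.5.** ([3] for balls, [12] in general) Let $B$ be a noncompact bounded closed convex subset of a Banach space. There exist $M\ge1$, $\eta\in(0,1]$ and an $M$-Lipschitzian mapping $G:B\to B$ such that $\|z-Gz\|\ge\eta$ for all $z\in B$.

## 3. Residual analysis

### 3.1. A nonspreading retraction

Let $B$ be the closed unit ball of $\ell^2$, and fix $G,M,\eta$ as in Theorem 2.5. Put
$$H'=\bigoplus_{k\ge0}\ell^2,\qquad H=H'\oplus L^2(0,1).$$
We write $x=(x',x'')$ for elements of $H$, and $\pi_kx\in\ell^2$ for the $k$-th block of $x'$. In Subsections 3.1 and 3.2, $C$ is the closed unit ball of $H$.

Choose an orthonormal basis $\{\xi_j\}_{j\ge0}$ of $H'$ and define $U_0,U_1,U_2:H'\to L^2(0,1)$ by
$$(U_iz)(t)=\sum_{j\ge0}2^{-j-1}\langle z,\xi_j\rangle\,t^{3j+i}.$$
These are Hilbert–Schmidt operators with $\|U_i\|^2\le1/3$. Their ranges are dense, because polynomials in $t^3$ are dense in $C[0,1]$. Comparing power series coefficients gives
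$$U_0z_0+U_1z_1+U_2z_2=0\ \Longrightarrow\ z_0=z_1=z_2=0.\tag{3.1}$$
Dense operator ranges with trivial intersection are classical and go back to von Neumann (see [6]).

Let $D_i$ be the image under $U_i$ of the closed unit ball of $H'$. It is compact, convex and symmetric, and its span is dense. With $r_k=2^{-k-1}$, set
$$K=\{x\in H:\ \|\pi_kx\|\le r_k\ \ \forall k\ge0,\ \ x''\in D_0\}\subset C.$$
Write $P=P_K$ and $h(x)=\|x-Px\|$. Since $K$ is a product, $P$ acts separately on each block and on $x''$.

Given $L>1$, put
$$\varepsilon=\frac{1-1/L}{M},\qquad\sigma=\frac1{4\sqrt\varepsilon},\qquad\mu=\frac{\eta\sqrt\varepsilon}{32},$$
and
$$t_k(h)=\varepsilon\min\Big\{1,\max\Big\{0,\frac{\sigma h}{r_k}-1\Big\}\Big\},\qquad h\ge0.$$
For $z\in K$, define $\Psi(z,h)\in K$ by $\Psi(z,h)''=z''$ and
$$\pi_k\Psi(z,h)=(1-t_k(h))\,\pi_kz+t_k(h)\,r_kG(\pi_kz/r_k).$$
Finally, define
$$Tx=\Psi(Px,h(x)),\qquad x\in C.\tag{3.2}$$

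**Lemma 3.1.** The mapping $T$ is an $L$-Lipschitzian retraction of $C$ onto $K$ with the following properties.

(i) $\|Tx-p\|^2\le\|x-p\|^2-\frac23h(x)^2$ for $x\in C$, $p\in K$. In particular, Lemma 2.4 applies.

(ii) $h(x)\le\|x-Tx\|\le2h(x)$.

(iii) If $0<\sigma h(x)\le1$, there is an index $k(x)$ such that
$$\|\pi_{k(x)}(x-Tx)\|\ge\mu\|x-Tx\|,$$
and $k(x)\to\infty$ as $h(x)\to0$.

*Proof.* We have $T(C)\subset K$ and $\Psi(z,0)=z$, so $T$ is a retraction onto $K$. Note that $t_k(h)>0$ only when $r_k<\sigma h$, and that
$$\sum_{r_k<\sigma h}r_k^2\le\frac43\sigma^2h^2=\frac{h^2}{12\varepsilon}.$$
The ball $r_kB$ has diameter $2r_k$. Hence, for $z,p\in K$,
$$\|\Psi(z,h)-z\|^2\le\frac{\varepsilon h^2}3,\qquad\|\Psi(z,h)-p\|^2\le\|z-p\|^2+\frac{h^2}3,\tag{3.3}$$
where the second estimate uses convexity of the squared norm in each block. By (2.1), $\|Px-p\|^2\le\|x-p\|^2-h(x)^2$. Together with (3.3), this gives (i) and (ii).

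The mapping $\Psi(\cdot,h)$ is Lipschitzian with constant $1+\varepsilon(M-1)$. While $\sigma h$ ranges over $[r_k,2r_k]$, only the coefficient $t_k$ varies, and it has slope $\varepsilon\sigma/r_k$. No coefficient varies for $\sigma h\ge1$, and $\Psi(z,\cdot)$ is continuous at $0$ by (3.3). So $\Psi(z,\cdot)$ is Lipschitzian with constant $2\varepsilon\sigma=\sqrt\varepsilon/2$. From (2.1),
$$\|Px-Py\|^2+|h(x)-h(y)|^2\le\|x-y\|^2.$$
By the Cauchy–Schwarz inequality, the Lipschitz constant of $T$ is at most
$$\big((1+\varepsilon(M-1))^2+\varepsilon/4\big)^{1/2}\le1+\varepsilon M=2-1/L\le L.$$

For (iii), let $k=k(x)$ be determined by $\sigma h(x)/4<r_k\le\sigma h(x)/2$. Then $t_k(h(x))=\varepsilon$. The projection onto $r_kB$ is nonexpansive and fixes $\pi_kTx$, so
$$\|\pi_k(x-Tx)\|\ge\|\pi_k(Px-Tx)\|\ge\varepsilon\eta r_k\ge\frac{\eta\sqrt\varepsilon}{16}h(x)\ge\mu\|x-Tx\|.\qquad∎$$

### 3.2. Lower bounds for the residual

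By property (iii), a fixed proportion of every small displacement $x-Tx$ lies in a remote block. Rescaled displacements therefore cannot converge to a nonzero vector, and this is what obstructs (1.1).

**Theorem 3.2.** Let $L>1$, let $T$ be given by (3.2), and consider (1.1) without bifunctions. Let $g:C\to C$ be any contraction with coefficient $\gamma$, let $w=P_Kg(w)$, and let $\alpha_n\to0$. Then
$$\liminf_{n\to\infty}\frac{m_n}{\alpha_n}\ge c\,\sqrt{1-\gamma^2}\,\sqrt{1-\frac1L}\ \|g(w)-w\|,$$
where $c=\eta/(64\sqrt M)$ is an absolute constant. In particular, if the fixed point of $g$ is not in $F(T)$, then (1.1) has no solution for any sufficiently large $n$.

*Proof.* Choose $x_n\in C$ whose residual in (1.3) is at most $m_n+\alpha_n/n$. Put
$$b=g(w)-w,\qquad v_n=\frac{1-\alpha_n}{\alpha_n}(x_n-Tx_n),\qquad e_n=v_n+x_n-g(x_n).$$
The residual of $x_n$ equals $\alpha_n\|e_n\|$. By (1.4), $\{e_n\}$ and $\{v_n\}$ are bounded, so $h(x_n)\to0$.

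Quasinonexpansiveness gives $\langle v_n,x_n-w\rangle\ge0$. Since $w=Pg(w)$, we also have
$$\langle b,x_n-w\rangle\le\langle b,x_n-Px_n\rangle\to0.$$
Applying Lemma 2.2 to $e_n=(v_n-b)+(x_n-w)-(g(x_n)-g(w))$, we obtain
$$\|e_n\|\ge\sqrt{1-\gamma^2}\,\|v_n-b\|-o(1).\tag{3.4}$$

If $x_n\in K$, then $v_n=0$. For the other large $n$ we use Lemma 3.1 (iii) and the fact that $\pi_kb\to0$. In both cases,
$$\|v_n-b\|\ge\mu\|v_n\|-o(1)\ge\mu\|b\|-\mu\|v_n-b\|-o(1).$$
As $\mu\le1$, it follows that $\liminf\|v_n-b\|\ge\mu\|b\|/2$. Now (3.4) completes the proof. ∎

A single minimization problem removes the factor $c\sqrt{1-1/L}$. Define
$$A=\{x\in H:\ x''-U_1x'\in D_2\},\qquad f(x,y)=\tfrac12d^2(y,A)-\tfrac12d^2(x,A).\tag{3.5}$$
The set $A$ is closed and convex and contains $0$. The proximal mapping of $\frac\lambda2d^2(\cdot,A)$ on $H$ is
$$x\longmapsto x+\frac{\lambda}{1+\lambda}(P_Ax-x).\tag{3.6}$$
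It is nonexpansive and fixes $0$, so it maps $C$ into $C$ and coincides there with $J^f_\lambda$. We have $EP(f,C)=A\cap C$, and (3.1) gives $\Gamma=A\cap K=\{0\}$.

**Theorem 3.3.** Let $L>1$, and consider (1.1) with $N=1$, $T$ given by (3.2) and $f_1=f$ given by (3.5). Let $g:C\to C$ be any contraction with coefficient $\gamma$, let $\alpha_n\to0$, and let $\inf_n\lambda_n>0$. Then
$$\sqrt{1-\gamma^2}\,\|g(0)\|\le\liminf_{n\to\infty}\frac{m_n}{\alpha_n}\le\limsup_{n\to\infty}\frac{m_n}{\alpha_n}\le\|g(0)\|.$$
In particular, $m_n/\alpha_n\to d(u,\Gamma)$ for every constant mapping $g\equiv u\in C$.

*Proof.* The upper bound is (1.4). Choose $x_n\in C$ with residual at most $m_n+\alpha_n/n$, and put
$$y_n=J^f_{\lambda_n}x_n,\qquad p_n=\frac{1-\alpha_n}{\alpha_n}(x_n-y_n),\qquad q_n=\frac{1-\alpha_n}{\alpha_n}(y_n-Ty_n).$$
Let $v_n=p_n+q_n$ and $e_n=v_n+x_n-g(y_n)$. The residual is again $\alpha_n\|e_n\|$, so $\{v_n\}$ is bounded and $x_n-Ty_n\to0$.

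**Step 1.** *The sequences $x_n$, $y_n$, $Py_n$ and $P_Ax_n$ converge weakly to $0$.*

By (2.1) and Lemma 3.1 (i),
$$\|x_n-y_n\|^2+\tfrac23h(y_n)^2\le\|x_n\|^2-\|Ty_n\|^2\to0.\tag{3.7}$$
Since $\inf\lambda_n>0$, formula (3.6) gives $d(x_n,A)\to0$. The four sequences thus have the same weak cluster points, and these lie in $A\cap K=\{0\}$.

**Step 2.** *The sequences $\{p_n\}$ and $\{q_n\}$ are bounded.*

The vector $p_n$ is a positive multiple of $x_n-P_Ax_n$, so
$$\langle p_n,z-P_Ax_n\rangle\le0\quad\forall z\in A.\tag{3.8}$$
The set $A$ is invariant under translation by $(z',U_1z')$ for every $z'\in H'$. Hence
$$p_n'=-U_1^*p_n''.\tag{3.9}$$
Since $U_1^*$ is compact, there are numbers $\delta_k\to0$ such that $\|\pi_kp_n\|\le\delta_k\|p_n\|$ for all $k$ and $n$.

For large $n$ with $q_n\ne0$, let $k_n=k(y_n)$. Lemma 3.1 (iii) gives
$$\mu\|q_n\|\le\|\pi_{k_n}(v_n-p_n)\|\le\|v_n\|+\delta_{k_n}\big(\|v_n\|+\|q_n\|\big).$$
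By (3.7), $\delta_{k_n}\le\mu/2$ for all such $n$ that are large enough. So $\{q_n\}$ is bounded, and so is $p_n=v_n-q_n$.

**Step 3.** *The sequence $\{v_n\}$ converges weakly to $0$.*

The points $\zeta_n=(P_Ax_n)''-U_1(P_Ax_n)'$ lie in the compact set $D_2$ and converge weakly to $0$. Hence $\zeta_n\to0$ in norm. For $\zeta\in D_2$, take $z=P_Ax_n+(0,\zeta-\zeta_n)$ in (3.8). By Step 2, $\limsup\langle p_n'',\zeta\rangle\le0$. As $D_2$ is symmetric with dense span, $p_n''\rightharpoonup0$. By (3.9), $p_n\rightharpoonup0$.

Similarly, $\langle q_n'',\zeta-(Py_n)''\rangle\le0$ for $\zeta\in D_0$, and $(Py_n)''\to0$ in norm. So $q_n''\rightharpoonup0$.

Now fix $k$. For large $n$ we have $t_k(h(y_n))=0$, so $\pi_kTy_n$ is the projection of $\pi_ky_n$ onto $r_kB$. Then $\pi_kq_n=\tau_n\pi_ky_n$ with $0\le\tau_n\le\|q_n\|/r_k$. Steps 1 and 2 give $\pi_kq_n\rightharpoonup0$. Since $\{q_n\}$ is bounded, $q_n\rightharpoonup0$.

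**Step 4.** *Conclusion.*

By (3.7), $\|Ty_n\|\le\|x_n\|$, and so $\langle v_n,x_n\rangle\ge0$. Also $\langle g(0),x_n\rangle\to0$ and $\|g(y_n)-g(0)\|\le\gamma\|x_n\|$. Lemma 2.2, applied to $e_n=(v_n-g(0))+x_n-(g(y_n)-g(0))$, yields
$$\|e_n\|\ge\sqrt{1-\gamma^2}\,\|v_n-g(0)\|-o(1).$$
By Step 3, $\liminf\|v_n-g(0)\|\ge\|g(0)\|$. ∎

### 3.3. A matching upper bound in Hadamard spaces

We next show that the square root in Theorem 3.2 is the correct order. Goebel [7] bounded minimal displacements by shrinking a mapping toward a point until it becomes a contraction. We repeat this operation along a sequence and then average the nonspreading inequality, a device familiar from [10].

**Theorem 3.4.** Let $C$ be a nonempty closed convex subset of an Hadamard space, let $T:C\to C$ be nonspreading and $L$-Lipschitzian, and let $p\in F(T)$. Let $g:C\to C$ be a contraction with coefficient $\gamma$, and let $\alpha\in(0,1)$ satisfy $\alpha\le1-\gamma$. With $\ell=\max\{1,\alpha\gamma+(1-\alpha)L\}$,
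$$\inf_{x\in C}d\big(x,\alpha g(x)\oplus(1-\alpha)Tx\big)\le\frac{\alpha\,d(g(p),p)}{1-\gamma^2}\sqrt{1-\frac1\ell}.$$

*Proof.* Put $Vx=\alpha g(x)\oplus(1-\alpha)Tx$ and $\rho=d(g(p),p)$. By Lemma 2.1 (ii), $V$ is $\ell$-Lipschitzian. The set $C_0=\{x\in C:d(x,p)\le\rho/(1-\gamma)\}$ is invariant under $g$, $T$ and $V$.

**Step 1.** *An averaged inequality.*

Fix $\theta\in(1-1/\ell,1)$. Since $(1-\theta)\ell<1$, Banach's principle defines a sequence in $C_0$ by
$$x_0=p,\qquad x_k=\theta x_{k-1}\oplus(1-\theta)Vx_k.$$
Let $\operatorname{Av}$ denote the arithmetic mean over indices in $\{1,\dots,\nu\}$, and let $o(1)$ refer to $\nu\to\infty$. Set
$$a=\theta^{-1}\operatorname{Av}_kd^2(x_k,Vx_k),\qquad b=\operatorname{Av}_kd^2(g(x_k),Tx_k).$$
As $d(x_k,Vx_k)=\theta d(x_{k-1},Vx_k)$, Lemma 2.1 (i) gives
$$d^2(x_k,z)\le\theta d^2(x_{k-1},z)+(1-\theta)d^2(Vx_k,z)-\frac{1-\theta}\theta d^2(x_k,Vx_k).$$
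Average in $k$, divide by $1-\theta$, and apply Lemma 2.1 (i) to $Vx_k$. Uniformly for $z\in C_0$, we get
$$a+\alpha(1-\alpha)b\le\operatorname{Av}_k\big[\alpha d^2(g(x_k),z)+(1-\alpha)d^2(Tx_k,z)-d^2(x_k,z)\big]+o(1).\tag{3.10}$$

**Step 2.** *The choice $z=p$.*

With $r=d(x_k,p)$, the bracket is at most $\alpha((\gamma r+\rho)^2-r^2)\le\alpha\rho^2/(1-\gamma^2)$. Hence
$$a+\alpha(1-\alpha)b\le\frac{\alpha\rho^2}{1-\gamma^2}+o(1).\tag{3.11}$$

**Step 3.** *The choice $z=Tx_j$.*

Define $Z,v\ge0$ by
$$Z^2=\operatorname{Av}_{k,j}d^2(x_k,Tx_j),\qquad v^2=\operatorname{Av}_jd^2(x_j,Tx_j).$$
Since $T$ is nonspreading, $\operatorname{Av}_{k,j}d^2(Tx_k,Tx_j)\le Z^2$. The triangle inequality gives $\operatorname{Av}_{k,j}d^2(x_k,x_j)\le(Z+v)^2$. It also gives $v^2\le2(a+\alpha^2b)$, because $d(Vx_j,Tx_j)=\alpha d(g(x_j),Tx_j)$. By Lemma 2.1 (iii),
$$\operatorname{Av}_{k,j}d^2(g(x_k),Tx_j)-b=\operatorname{Av}_{k,j}\langle\overrightarrow{g(x_k)g(x_j)},\overrightarrow{Tx_kTx_j}\rangle\le\gamma(Z+v)Z.$$
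Put $z=Tx_j$ in (3.10) and average in $j$. Using $\alpha\le1-\gamma$, we obtain
$$a-\alpha^2b-o(1)\le\alpha\big(\gamma vZ-(1-\gamma)Z^2\big)\le\frac{\alpha\gamma^2v^2}{4(1-\gamma)}\le\frac{\gamma^2}2(a+\alpha^2b).$$
Since $(2-\gamma^2)/(2+\gamma^2)\ge1-\gamma^2$, this implies
$$(1-\gamma^2)a\le\alpha^2b+o(1).\tag{3.12}$$

**Step 4.** *Conclusion.*

By (3.12) and then (3.11),
$$(1-\gamma^2)a\le\alpha a+(1-\alpha)\alpha^2b+o(1)\le\frac{\alpha^2\rho^2}{1-\gamma^2}+o(1).$$
We have $\inf_xd^2(x,Vx)\le\theta a$. Let $\nu\to\infty$, and then let $\theta\downarrow1-1/\ell$. ∎

For constant $g$, these results determine the worst case.

**Corollary 3.5.** Fix $L\ge1$ and $\alpha_n\to0$. Consider the supremum of
$$\liminf_{n\to\infty}\frac{m_n}{\alpha_nd(u,\Gamma)}$$
over all closed convex sets $C$ in Hadamard spaces, all uniformly $L$-Lipschitzian asymptotically nonspreading $T$ with $\Gamma\ne\emptyset$, and all constant mappings $g\equiv u\in C\setminus\Gamma$.

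(i) Without bifunctions, the supremum lies between $c\sqrt{1-1/L}$ and $\sqrt{1-1/L}$.

(ii) If it is also taken over $N\ge1$ admissible bifunctions, with $\inf\lambda_n>0$, it equals $0$ for $L=1$ and $1$ for every $L>1$.

*Proof.* For $L=1$, Banach's principle gives $m_n=0$. For $L>1$, part (i) follows from Theorem 3.2 and from Theorem 3.4 applied to $T^n$. Part (ii) follows from (1.4) and Theorem 3.3, with the remaining bifunctions equal to zero. ∎

## 4. Application to the hypotheses of the implicit algorithm

### 4.1. Inexact iterates

Without bifunctions, Theorem 3.4 permits the following relaxation of (1.2). No relation is required between the weights and the Lipschitz constants of the iterates.

**Theorem 4.1.** Let $C$ be a nonempty closed convex subset of an Hadamard space, let $T:C\to C$ be asymptotically nonspreading with $F(T)\ne\emptyset$, let $g:C\to C$ be a contraction, and let $\alpha_n\to0$.

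(i) If $T^n$ is $L_n$-Lipschitzian and $\limsup L_n\le1$, then there are $x_n\in C$ with
$$d\big(x_n,\alpha_ng(x_n)\oplus(1-\alpha_n)T^nx_n\big)=o(\alpha_n).\tag{4.1}$$
The number $1$ cannot be replaced by a larger constant.

(ii) Every sequence satisfying (4.1) converges strongly to $w=P_{F(T)}g(w)$.

*Proof.* Part (i) follows from Theorem 3.4 applied to $T^n$, and its sharpness from Theorem 3.2.

For (ii), put $y_n=T^nx_n$ and $u=g(w)$. From (4.1) and Lemma 2.1 (ii), $(1-\gamma)d(x_n,w)\le d(u,w)+o(1)$. So the sequences involved are bounded, and $d(x_n,y_n)\to0$.

**Step 1.** *We have $d(y_n,Ty_n)\to0$.*

For $2k\le n+1$, apply the nonspreading inequality for $T^k$ to the points $T^{n+1-2k}x_n$ and $T^{n+1-k}x_n$. This gives
$$2d^2(T^{n+1-k}x_n,T^{n+1}x_n)\le d^2(T^{n+1-2k}x_n,T^{n+1}x_n).$$
Taking $k=1,2,4,\dots$, we obtain $d^2(y_n,Ty_n)\le8d^2(x_n,w)/(n+1)$.

**Step 2.** *We have $\limsup\langle\overrightarrow{uw},\overrightarrow{x_nw}\rangle\le0$.*

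Fix $t\in(0,1)$ and put $z_n=ty_n\oplus(1-t)w$. Step 1 and the nonspreading inequality give $d^2(Tz_n,y_n)\le d^2(z_n,y_n)+o(1)$. Also $d(Tz_n,w)\le d(z_n,w)$. By Lemma 2.1 (i),
$$d^2(z_n,Tz_n)\le\big(t(1-t)^2+(1-t)t^2-t(1-t)\big)d^2(y_n,w)+o(1)=o(1).$$
By Lemma 2.3, all $\Delta$-cluster points of $\{z_n\}$ lie in $F(T)$. Since closed balls contain the $\Delta$-limits of their sequences, $\liminf d(u,z_n)\ge d(u,w)$. Thus
$$d^2(u,w)\le td^2(u,y_n)+(1-t)d^2(u,w)-t(1-t)d^2(y_n,w)+o(1),$$
that is, $2\langle\overrightarrow{uw},\overrightarrow{y_nw}\rangle\le td^2(y_n,w)+o(1)$. Let $n\to\infty$ and then $t\to0$, and use $d(x_n,y_n)\to0$.

**Step 3.** *Conclusion.*

By (4.1) and Lemma 2.1 (i),
$$d^2(x_n,w)\le\alpha_nd^2(g(x_n),w)+(1-\alpha_n)d^2(x_n,w)-\alpha_nd^2(g(x_n),x_n)+o(\alpha_n).$$
Rearranging and dividing by $\alpha_n$ gives
$$d^2(x_n,w)\le\langle\overrightarrow{g(x_n)w},\overrightarrow{x_nw}\rangle+o(1)\le\gamma d^2(x_n,w)+\langle\overrightarrow{uw},\overrightarrow{x_nw}\rangle+o(1).$$
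By Step 2, $x_n\to w$. ∎

### 4.2. The threshold for a single weight

The examples of Section 3 concern small weights. The next one shows that (1.2) is exact for every weight, apart from the case of equality.

**Theorem 4.2.** Let $L>1$ and $\gamma\in[0,1)$. There exist a bounded closed convex subset $C$ of a Hilbert space, an $L$-Lipschitzian nonspreading retraction $T$ of $C$, and a contraction $g$ with coefficient $\gamma$ such that, for every $\alpha\in(0,1)$,
$$x=\alpha g(x)+(1-\alpha)Tx\ \text{ has a solution}\iff\alpha\gamma+(1-\alpha)L\le1.$$

*Proof.* The right side says that $\alpha\ge\alpha_*:=(L-1)/(L-\gamma)$. The smooth function $\kappa=\kappa(\alpha)=(1-\alpha\gamma)/(1-\alpha)$ increases from $1$ to $L$ on $[0,\alpha_*]$. Let $B,G,M$ be as in Subsection 3.1, and put $Q=P_B$ and $\phi=G\circ Q-Q$. For $0<\alpha<\alpha_*$ set
$$s=s_0(\kappa-1)^2(L-\kappa)^2,\qquad\tau=\frac{L-\kappa}{2M+2},$$
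$$\Psi_\alpha z=z+s\big[(\kappa-1)Q(z/s)+\tau\phi(z/s)\big].$$
Here $s_0>0$ is so small that $Ls<1-1/\kappa$ whenever $1<\kappa<L$. For the other $\alpha\in[0,1]$, let $\Psi_\alpha=I$. For $0<\alpha<\alpha_*$, the mapping $\Psi_\alpha$ is Lipschitzian with constant $(L+\kappa)/2$, and $\|\Psi_\alpha z-z\|\le Ls$.

For $0<s'<s$ we have $\|Q(z/s)-Q(z/s')\|\le1-s'/s$. Hence $sQ(z/s)$ and $s\phi(z/s)$ are Lipschitzian in $s$, uniformly in $z$. Both $s$ and $ds/d\alpha$ are $O(L-\kappa)$, and $s=O(\alpha^2)$. So there is $c_1\ge1$ such that
$$\|\Psi_\alpha z-z\|\le c_1\alpha^2,\qquad\|\Psi_\alpha z-\Psi_\beta z\|\le c_1(L-\kappa(\alpha))(\beta-\alpha)\tag{4.2}$$
whenever $0\le\alpha\le\alpha_*$ and $\alpha\le\beta\le1$. With $R=2c_1$, define
$$C=B\times[0,R],\qquad T(z,t)=(Q\Psi_{t/R}z,0),\qquad g(z,t)=(\gamma z,R).$$

The mapping $T$ is a retraction onto $B\times\{0\}$. Let $t\le\bar t$. If $t/R<\alpha_*$ and $\kappa=\kappa(t/R)$, then
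$$\|T(z,t)-T(\bar z,\bar t)\|\le\frac{L+\kappa}2\|z-\bar z\|+\frac{L-\kappa}2|t-\bar t|.$$
Otherwise the left side equals $\|z-\bar z\|$. So $T$ is $L$-Lipschitzian. For $p\in B$, (4.2) gives
$$\|Q\Psi_{t/R}z-p\|^2\le\|z-p\|^2+4c_1t^2/R^2\le\|z-p\|^2+t^2.$$
Thus $T$ is quasinonexpansive, and Lemma 2.4 applies.

The implicit equation reads $t=\alpha R$ and $Q\Psi_\alpha z=\kappa z$. For $\alpha\ge\alpha_*$ it is solved by $z=0$. For $\alpha<\alpha_*$, a solution would satisfy $\|z\|\le1/\kappa$. Then $\|\Psi_\alpha z\|<1$, so $\Psi_\alpha z=\kappa z$. With $y=z/s$, this becomes
$$\tau(GQy-Qy)=(\kappa-1)(y-Qy).$$
Since $GQy\in B$, the two sides have nonpositive inner product. Hence both vanish, and $Qy$ is a fixed point of $G$. This is a contradiction. ∎

### 4.3. The domain

If $C$ is a compact convex subset of a Hilbert space and $T$ is continuous, Schauder's theorem solves (1.1) without (1.2). No other bounded closed convex subset of a Hilbert space has this property.

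**Theorem 4.3.** Let $C$ be a noncompact bounded closed convex subset of a Hilbert space, let $u\in C$, and let $L>1$. There is an $L$-Lipschitzian nonspreading retraction $T$ of $C$ such that $x=\alpha u+(1-\alpha)Tx$ has no solution for any sufficiently small $\alpha>0$.

*Proof.* After a translation and a dilation, we may assume that $u\ne0$, $-u\in C$ and $\operatorname{diam}C\le1$. Put $K=C\cap u^\perp$ and $P=P_K$. If $z+\tau u\in C$ with $z\perp u$, then $|\tau|\le1/\|u\|$ and $z/(1+|\tau|)\in K$. Hence $K$ is not compact, since otherwise $C$ would be. Take $G:K\to K$, $M$ and $\eta$ from Theorem 2.5, and set
$$\Theta(y)=\frac{G(Py)-y}{\max\{1,\|y\|\}}.$$
We have $\|\Theta\|\le2$, and the local Lipschitz constant of $\Theta$ at $y$ is at most $(M+3)/\max\{1,\|y\|\}$. So $s\Theta(z/s)$, extended by $0$ at $s=0$, is Lipschitzian with constant $M+3$ in $z$ and $M+5$ in $s\ge0$. For a sufficiently small $\varepsilon\in(0,1/4]$, the mapping
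$$Tx=Px+\varepsilon s\,\Theta(Px/s),\qquad s=d^2(x,K)\le1,$$
is therefore $L$-Lipschitzian on $C$.

For $s>0$, the point $Tx$ is a convex combination of $Px$ and a point of $sK\subset K$. So $T$ is a retraction onto $K$. For $p\in K$,
$$\|Tx-p\|^2\le\|Px-p\|^2+4\varepsilon s\le\|x-p\|^2,$$
and Lemma 2.4 applies.

Suppose that $x=\alpha u+(1-\alpha)Tx$. Then $Px=(1-\alpha)Tx$ and $s=\alpha^2\|u\|^2>0$. Put $y=Px/s$, $\beta=\alpha/(1-\alpha)$ and $t=\varepsilon/\max\{1,\|y\|\}$. The definition of $T$ gives $\beta y=t(G(Py)-y)$, so
$$y=\frac t{t+\beta}G(Py)\in K.$$
Hence $t=\varepsilon$ and $\eta\le\|Gy-y\|\le\beta/\varepsilon$. This is impossible for small $\alpha$. ∎

**Remark 4.4.** Our results relate to [8] as follows.

(i) They do not contradict Theorem 1.1. They show that it cannot be extended to any $L>1$, even for retractions of a Hilbert ball and even if errors $o(\alpha_n)$ are allowed.

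(ii) For asymptotically nonspreading mappings, Theorem 4.1 gives an inexact version of [8, Corollary 3.4]. It replaces (1.2) by $\limsup L_n\le1$, and it assumes neither asymptotic regularity nor $\sum\alpha_n=\infty$.

(iii) The examples also belong to the generalized class of [18]. The upper bound is proved only for nonspreading mappings, and the best constant in Corollary 3.5 (i) is not determined here.

## References

[1] M. Bačák, *Convex Analysis and Optimization in Hadamard Spaces*, De Gruyter, Berlin, 2014.

[2] H.H. Bauschke, P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, Cham, 2017.

[3] Y. Benyamini, Y. Sternfeld, *Spheres in infinite-dimensional normed spaces are Lipschitz contractible*, Proc. Amer. Math. Soc., **88**(1983), 439-445.

[4] I.D. Berg, I.G. Nikolaev, *Quasilinearization and curvature of Aleksandrov spaces*, Geom. Dedicata, **133**(2008), 195-218.

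[5] F.E. Browder, *Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces*, Arch. Rational Mech. Anal., **24**(1967), 82-90.

[6] P.A. Fillmore, J.P. Williams, *On operator ranges*, Adv. Math., **7**(1971), 254-281.

[7] K. Goebel, *On the minimal displacement of points under Lipschitzian mappings*, Pacific J. Math., **45**(1973), 151-163.

[8] C. Izuchukwu, O.T. Mewomo, *Iterative algorithms for a finite family of equilibrium problems and fixed point problem in an Hadamard space*, Fixed Point Theory, **24**(2023), no. 1, 241-264.

[9] F. Kohsaka, *Fixed points of metrically nonspreading mappings in Hadamard spaces*, arXiv:1811.12698 (2018).

[10] F. Kohsaka, W. Takahashi, *Fixed point theorems for a class of nonlinear mappings related to maximal monotone operators in Banach spaces*, Arch. Math., **91**(2008), 166-177.

[11] T.C. Lim, H.K. Xu, *Fixed point theorems for asymptotically nonexpansive mappings*, Nonlinear Anal., **22**(1994), 1345-1355.

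[12] P.K. Lin, Y. Sternfeld, *Convex sets with the Lipschitz fixed point property are compact*, Proc. Amer. Math. Soc., **93**(1985), 633-639.

[13] Y. Ma, *The sharp fixed-point threshold for uniformly Lipschitzian maps on Hilbert and CAT(0) spaces*, arXiv:2612.05799 (2026).

[14] P.-E. Maingé, *The viscosity approximation process for quasi-nonexpansive mappings in Hilbert spaces*, Comput. Math. Appl., **59**(2010), 74-79.

[15] C.H. Morales, J.S. Jung, *Convergence of paths for pseudo-contractive mappings in Banach spaces*, Proc. Amer. Math. Soc., **128**(2000), 3411-3419.

[16] A. Moudafi, *Viscosity approximation methods for fixed-points problems*, J. Math. Anal. Appl., **241**(2000), 46-55.

[17] E. Naraghirad, *On an open question of Takahashi for nonspreading mappings in Banach spaces*, Fixed Point Theory Appl., **2013**(2013), Art. 228.

[18] W. Phuengrattana, *On the generalized asymptotically nonspreading mappings in convex metric spaces*, Appl. Gen. Topol., **18**(2017), no. 1, 117-129.
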